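\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\eemph}[1]{\textbf{\textit{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Sharp Robustness Threshold for Convexity of\\
Decentralized $\mathcal{H}_\infty$ Synthesis}
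\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subspace of decentralized controllers has a convex set of Youla
parameters only if it is quadratically invariant under the plant, a
property that arbitrarily weak coupling can destroy. We show that for
induced-norm ($\Hinf$) specifications and strictly causal plants, exact
convexity survives up to a threshold, and we determine the threshold.
Say that a specification has margin $\rho$ if it implies the small-gain
condition for additive plant perturbations of size $\rho$. For every
sparsity constraint, we prove that a single smooth change of variables
makes all specifications with margin $\rho$ convex if and only if the
plant is within distance $\rho$ of a plant under which the constraint is
quadratically invariant. The change of variables is the Youla parameter
of that second plant, and it involves no approximation. The theorem holds
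over a finite horizon and for stable discrete-time LTI plants. Under the
usual rank conditions, sufficiency extends to unstable rational plants,
closed subspace constraints and minimum-entropy control. If the distance
may exceed the margin by any fixed factor larger than one, deciding
feasibility is NP-hard.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

We study the design of linear controllers that must meet a closed-loop
norm bound while respecting an information constraint, and we ask when
this problem is convex in suitable coordinates.

Let the plant be $z=P_{11}w+P_{12}u$, $y=P_{21}w+Gu$, with $G$ strictly
causal. The controller $u=Ky$ is required to lie in a subspace $S$.
Writing
\[
h_G(K)=K(I-GK)^{-1},
\]
the task is to find a member of the feasible set
\begin{equation}\label{eq:F}
\F=\bigl\{K\in S \;\big|\; \norm{P_{11}+P_{12}h_G(K)P_{21}}<\gamma\bigr\},
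\end{equation}
where $\norm{\cdot}$ is the induced $2$-norm. Over an infinite horizon,
$K$ must also be stabilizing. We call $(P_{11},P_{12},P_{21},\gamma)$ a
\emph{specification}.

The subspace $S$ is \emph{quadratically invariant} (QI) under $G$ if
$KGK\in S$ whenever $K\in S$. Rotkowitz and Lall~\cite{rl} showed that
$h_G(S)=S$ in this case, so that~\eqref{eq:F} is convex in the Youla
parameter $h_G(K)$. Lessard and Lall~\cite{ll} proved the converse: if
$S$ is not QI, then $h_G(S)$ is not convex, and neither is the set of
closed-loop maps when $P_{12}$ is left-invertible and $P_{21}$ is
right-invertible. For a fixed $S$, the QI plants form a subspace. For
fully decentralized control, they are the plants with no coupling at all.
So the converse appears to confine exact convex synthesis to a very thin
set of problems.

The converse, however, concerns one change of variables, and it concerns
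all controllers, including those that violate the specification. The
controllers that meet a specification are robust. Say that the
specification has \emph{margin} $\rho$ if it forces
$\norm{h_G(K)}<1/\rho$ for every controller, structured or not
(Definition~\ref{def:margin}). This is the small-gain condition for
additive perturbations of $G$ of norm at most $\rho$. Under the
invertibility assumptions just mentioned, every specification has a
positive margin. We show that quadratic invariance is needed only up to
this margin. Our contributions are the following.

\begin{enumerate}[(i)]
\item If $S$ is QI under some $G_0$ with $\norm{G_0-G}\le\rho$, then
every specification with margin $\rho$ for the true plant $G$ is convex
in the variable $h_{G_0}(K)$. No controller is lost and none is added.
Over a finite horizon, $S$ may be any subspace and the result is a linear
matrix inequality (Theorem~\ref{thm:suff}). For rational LTI plants,
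possibly unstable, that satisfy the usual rank conditions, it suffices
that every controller meeting the specification also stabilize a strictly
causal QI plant. The entropy cost is then convex too
(Theorem~\ref{thm:unstable}).

\item For every sparsity constraint, the distance condition is necessary.
If any smooth change of variables makes all specifications with margin
$\rho$ convex, then such a $G_0$ exists. We prove the equivalence over a
finite horizon (Theorem~\ref{thm:main}) and for stable LTI plants
(Theorem~\ref{thm:lti}). Over a finite horizon, when $S$ contains the
identity and is closed under squaring, the change of variables need not
even be continuous (Theorem~\ref{thm:rough}).

\item The threshold is also sharp for computation. For each $\eps>0$,
feasibility is NP-hard among problems with diagonal controllers and
$\norm{G_0-G}\le(1+\eps)\rho$ (Theorem~\ref{thm:hard}).
\end{enumerate}

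After a discussion of earlier work, Section~\ref{sec:prelim} fixes the
setting. The results are proved in Section~\ref{sec:main}.
Section~\ref{sec:examples} applies them to coupled networks and to loop
shaping, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Prior work}

Structured synthesis is hard in general~\cite{bt}, and recent preprints
establish NP-hardness of static output feedback
stabilization~\cite{ahmadi,lofberg}. Several convex methods are available
when quadratic invariance fails. One may replace $S$ by a nearby QI
constraint~\cite{rm}, restrict the search to a convex family of
closed-loop responses~\cite{sls,si}, or optimize a surrogate
objective~\cite{dtf}. In general these methods change the problem. So
does the classical practice of designing for a decoupled model and
treating the interactions as uncertainty~\cite{gm}. We also use a
simplified model, but only as a system of coordinates. Exact results
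outside quadratic invariance have mostly relied on special structure,
such as positivity~\cite{tl} or redundancy among inputs and
outputs~\cite{iqi}.

The closest earlier result is due to Gattami~\cite{gattami}, who builds
on~\cite{gbr}. He considers finite-dimensional minimax teams with
signaling. When the control penalty dominates the effect of the controls
on the measurements, he eliminates the measurement noise and obtains a
linear matrix inequality in $K$ itself. This corresponds to the case
$G_0=0$ of Theorem~\ref{thm:suff}, and Lemma~\ref{lem:ball} uses the same
elimination. He also proves that linear decisions are then optimal, a
question we do not consider. His paper contains no necessity, hardness or
infinite-horizon result.

Lemma~\ref{lem:ball} is a version of the classical fact that linear
fractional maps carry operator balls to operator balls~\cite{ks}. Our
treatment of unstable plants uses the dual Youla parameter~\cite{tmh},
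and one step borrows the scaling argument of~\cite{ll}.

On the side of necessity, Lee~\cite{lee} shows that a single open
semialgebraic feasible set can be reformulated as a strict linear matrix
inequality, in a broad sense, exactly when it is empty or contractible.
Such a reformulation may depend on the solution set itself. We ask instead
for coordinates that, like the Youla parameter, are chosen before the
specification is known.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Controllers have size $m\times p$, and $|\cdot|$ is the Euclidean norm. A
\eemph{sparsity subspace} consists of all controllers whose entries
vanish outside a given pattern. We use two settings.

\subsubsection*{Finite horizon}

Signals are stacked over time, so all maps are real matrices. The plant
$G$ is strictly causal and $S$ is a subspace of causal matrices, whence
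$\det(I-GK)=1$ for $K\in S$. Communication delays are sparsity
constraints here. The matrices $P_{11},P_{12},P_{21}$ are arbitrary, since
$w$ may be drawn at the start and $z$ read at the end.

\subsubsection*{LTI systems}

Time is discrete and $\lambda$ denotes the unit delay. A transfer matrix
is causal if it is analytic at $\lambda=0$, and strictly causal if it
also vanishes there. We write $\Hinf$ for the bounded analytic matrix
functions on the unit disc with real Taylor coefficients, and $\RH$ for
the rational ones. In the \emph{stable} setting, $G$ and the $P_{ij}$
belong to $\Hinf$ and $G(0)=0$. A causal $K$ is then stabilizing exactly
when $h_G(K)\in\Hinf$. Unstable plants are introduced before
Theorem~\ref{thm:unstable}.

\subsubsection*{Quadratic invariance}

Our $h_G$ differs in sign from the map in~\cite{ll}, and its inverse is
$h_{-G}$. If $Q=h_G(K)$ and $G_0=G+\Delta$, then
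\begin{equation}\label{eq:group}
I-G_0K=(I-\Delta Q)(I-GK),\qquad h_{G_0}(K)=h_\Delta(Q).
\end{equation}
If $S$ is QI under $G_0$, polarization and induction give
$K(G_0K)^n\in S$ for all $K\in S$ and $n\ge0$. It follows that
\begin{equation}\label{eq:qi}
h_{G_0}(K)\in S\ \text{ and }\ h_{-G_0}(K)\in S
\quad\text{for $K\in S$, whenever they are defined.}
\end{equation}
For real or complex matrices this is a consequence of the
Cayley--Hamilton theorem~\cite{llalg}. For sparsity subspaces of transfer
matrices, apply the matrix case at each small $\lambda$. For subspaces
that are \eemph{closed} under coefficientwise convergence of impulse
responses, and strictly causal $G_0$, use the Neumann series~\cite{rl}.

\subsubsection*{Margins and parameterizations}

Given real or complex matrices $T_1,T_2,T_3$ and $\gamma>0$, let
\begin{equation}\label{eq:ball}
\B=\bigl\{X \;\big|\; \norm{T_1+T_2XT_3}<\gamma\bigr\},
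\end{equation}
where $X$ ranges over all $m\times p$ matrices over the same field. We
call $\B$ a \eemph{ball} if it is nonempty and bounded. A nonempty $\B$
is bounded exactly when $T_2$ has full column rank and $T_3$ has full row
rank.

\begin{defn}\label{def:margin}
Let $\rho>0$. A finite-horizon specification has \eemph{margin $\rho$} if
$\norm X<1/\rho$ for every $X$ in the set~\eqref{eq:ball} with
$(T_1,T_2,T_3)=(P_{11},P_{12},P_{21})$. A stable LTI specification has
margin $\rho$ if this holds, for complex $X$, at almost every point of
the unit circle.
\end{defn}

If $P_{12}^\dagger$ is a left inverse and $P_{21}^\dagger$ is a right
inverse, one may take
$1/\rho=\norm{P_{12}^\dagger}\norm{P_{21}^\dagger}(\gamma+\norm{P_{11}})$.
The weakest specification with margin $\rho$ has the feasible set
\[
\K_\rho=\bigl\{K\in S\;\big|\;\norm{h_G(K)}<1/\rho\bigr\}.
\]
Every other one has $\F\subseteq\K_\rho$. In the LTI case the inequality
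remains strict because the admissible Youla parameters form an open
subset of $\Hinf$.

\begin{defn}\label{def:param}
A \eemph{convex parameterization at margin $\rho$} is a bijection $\psi$
from a subset $\Omega$ of a real vector space onto $\K_\rho$ such that
$\psi^{-1}(\F)$ is convex for every specification with margin $\rho$. We
translate $\Omega$ so that $\psi(0)=0$. The parameterization is
\eemph{smooth} if $\Omega$ is open in a Banach space, $\psi$ is $C^2$
near $0$ as a map into $S$ (into $S\cap\Hinf$ in the LTI case), and
$\psi'(0)$ is onto.
\end{defn}

The map $\psi$ may depend on $G$, $S$ and $\rho$ in any way. It need not
be linear fractional, and it need not act frequency by frequency.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results}\label{sec:main}

Three lemmas about matrices serve both settings. They hold over $\R$ and
over $\C$. The first gives sufficiency and the other two give necessity.

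For a ball~\eqref{eq:ball}, define
\[
\sigma(u,e)=\max\bigl\{|T_1w+T_2u|^2-\gamma^2|w|^2\;\big|\;T_3w=e\bigr\}.
\]
Since $\B$ is nonempty, $|T_1w|<\gamma|w|$ for nonzero $w\in\ker T_3$. So
the maximum is attained and $\sigma$ is a Hermitian form. Clearly
$\sigma(u,0)\ge0$, and
\begin{equation}\label{eq:graph}
X\in\B\iff\sigma(Xe,e)<0\ \text{ for all }e\ne0.
\end{equation}

\begin{lem}\label{lem:ball}
Let $\B$ be a ball and $\Delta$ a $p\times m$ matrix. Then $I-\Delta X$
is invertible for every $X\in\B$ if and only if the matrix $R$ of the
form $u\mapsto\sigma(u,\Delta u)$ is positive semidefinite. In that case
\[
h_\Delta(\B)=\{Y\mid\Phi(Y)\prec0\},\qquad
\Phi(Y)=Y^*RY+Y^*L+L^*Y+\Phi(0),
\]
where $\Phi(Y)$ is the matrix of $e\mapsto\sigma(Ye,e+\Delta Ye)$ and $L$
does not depend on $Y$. In particular, $h_\Delta(\B)$ is convex. Moreover,
there is a $c>0$ such that, for $X\in\B$ and $T=T_1+T_2XT_3$,
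\begin{equation}\label{eq:det}
\det(I-\gamma^{-2}T^*T)
=c\,\det\bigl(-\Phi(h_\Delta(X))\bigr)\,|\det(I-\Delta X)|^2.
\end{equation}
\end{lem}

\begin{proof}
If $X\in\B$ and $\Delta Xe=e\ne0$, then $u=Xe$ has
$\sigma(u,\Delta u)<0$ by~\eqref{eq:graph}. Conversely, suppose $v=(u,e)$
has $e=\Delta u$ and $\sigma(v)<0$. Then $e\ne0$. Take $X_c\in\B$, put
$v_c=(X_ce,e)$, and let $[\cdot,\cdot]$ be the sesquilinear form of
$\sigma$. Since $\sigma(v-v_c)\ge0$, we have
$2\re[v,v_c]\le\sigma(v)+\sigma(v_c)<0$. Hence the vectors $e'$ with
$[v,(X_ce',e')]=0$ form a hyperplane that does not contain $e$. Let $X$
agree with $X_c$ on this hyperplane and send $e$ to $u$. The graph of $X$
is a $\sigma$-orthogonal sum of two negative definite subspaces, so
$X\in\B$. Also $(I-\Delta X)e=0$.

Now let $R\succeq0$. If $Y=h_\Delta(X)$, then
$I+\Delta Y=(I-\Delta X)^{-1}$, so the matrix of $e\mapsto\sigma(Xe,e)$
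is
\begin{equation}\label{eq:congr}
(I-\Delta X)^*\,\Phi(Y)\,(I-\Delta X).
\end{equation}
If $\Phi(Y)\prec0$, then $I+\Delta Y$ is invertible because
$\sigma(u,0)\ge0$, and so $Y=h_\Delta(X)$ for some $X$. The description
of $h_\Delta(\B)$ now follows from~\eqref{eq:graph}. Finally, split $w$
into $e=T_3w$ and a component in $\ker T_3$. The block of
$T^*T-\gamma^2I$ on $\ker T_3$ does not depend on $X$, and its Schur
complement is~\eqref{eq:congr}. This gives~\eqref{eq:det}.
\end{proof}

For necessity we need only specifications that add one scalar output to
the robustness requirement. For row vectors $\alpha,\beta$, define the
\eemph{test set}
\[
\B(\alpha,\beta)=\left\{X\;\middle|\;
\left\lVert\bmat{\rho X\\ \alpha X+\beta}\right\rVert<1\right\}.
\]
It has the form~\eqref{eq:ball} and has margin $\rho$. It contains $0$
exactly when $|\beta|<1$. Test sets limit how sharply the image of a
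straight line can bend.

\begin{lem}\label{lem:curv}
Let $Q_k^\pm=\pm t_kK+t_k^2\Theta+o(t_k^2)$, where $0<t_k\to0$. Suppose
that for large $k$, no test set with $|\beta|\ge1$ contains both $Q_k^+$
and $Q_k^-$. Then
\begin{equation}\label{eq:curv}
|x^\tp\Theta y|\le\rho\,|K^\tp x|\,|Ky|
\qquad\text{whenever }x^\tp Ky=0.
\end{equation}
\end{lem}

\begin{proof}
Normalize $|y|=1$, and take $\alpha=sx^\tp$ and $\beta=y^*$ for a scalar
$s$. A small matrix $X$ lies in $\B(\alpha,\beta)$ if and only if
$(\alpha X+\beta)(I-\rho^2X^*X)^{-1}(\alpha X+\beta)^*<1$. At $X=Q_k^\pm$
the first-order term vanishes, and the left side equals
\[
1+t_k^2\bigl(2\re(s\,x^\tp\Theta y)+|s|^2|K^\tp x|^2+\rho^2|Ky|^2\bigr)
+o(t_k^2).
\]
The coefficient of $t_k^2$ must therefore be nonnegative for every $s$.
This is~\eqref{eq:curv}.
\end{proof}

Inequality~\eqref{eq:curv} concerns one direction $K$ at a time. The
central step is to assemble these inequalities into a single perturbation
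of the plant, with no loss in the constant.

\begin{lem}\label{lem:rigid}
Let $S$ be a sparsity subspace of matrices and $G$ a matrix. Let
$\Theta(K)$ be a matrix of homogeneous quadratic polynomials in the
entries of $K\in S$, with $\Theta(K)-KGK\in S$. Suppose
that~\eqref{eq:curv} holds with $\Theta=\Theta(K)$ for all $K\in S$ and
all $x,y$ with $x^\tp Ky=0$ and $Ky\ne0$. Then $S$ is QI under $G+\Delta$
for some $\Delta$ with $\norm\Delta\le\rho$. Each entry of $\Delta$ is a
real linear combination, depending only on the pattern, of entries of
$\Theta$ at finitely many fixed real matrices.
\end{lem}

\begin{proof}
Delete the empty rows and columns of the pattern, and set the
corresponding entries of $\Delta$ to zero. If at most one row or at most
one column remains, then $KGK=\operatorname{tr}(GK)K$ on $S$ and we take
$\Delta=0$. Otherwise the pattern has two entries in different rows and
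different columns, so a generic $K\in S$ has rank at least two.

Let $S'$ be the space of $Z\in S$ whose entries sum to zero. The row sums
$r_i(Z)$ and column sums $c_j(Z)$ are nonzero linear forms on $S'$. Given
$Z\in S'$ at which none of them vanishes, and vectors $u,v$ without zero
entries, put
\[
x_i=\frac{r_i(Z)}{u_i},\qquad y_j=\frac{c_j(Z)}{v_j},\qquad
K_{ij}=\frac{Z_{ij}}{x_iy_j}.
\]
Then $K\in S$, $Ky=u$, $K^\tp x=v$ and $x^\tp Ky=0$. Hence the function
$f(Z,u,v)=x^\tp\Theta(K)y$ satisfies
\begin{equation}\label{eq:fbound}
|f(Z,u,v)|\le\rho\,|u|\,|v|.
\end{equation}
This function is rational, and its denominator is a product of the linear
forms $r_i,c_j,u_i,v_j$. Multiplying~\eqref{eq:fbound} by the modulus of
the denominator shows that the numerator vanishes wherever one of these
factors does. That factor can therefore be cancelled. Repeating the
argument, we find that $f$ is a polynomial. It is bounded in $Z$, so it
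does not depend on $Z$. It is homogeneous of degree one in $u$ and in
$v$, so
\[
f=-v^\tp\Delta u
\]
for a matrix $\Delta$, and $\norm\Delta\le\rho$ by~\eqref{eq:fbound}. We
can recover $\Delta$ from one real $Z$ and finitely many real $u,v$,
which proves the last assertion.

Put $W=\Theta(K)+K\Delta K$. Taking $Z_{ij}=x_iK_{ij}y_j$, we see that
$x^\tp Wy=0$ whenever $x^\tp Ky=0$ and none of $x,y,Ky,K^\tp x$ has a
zero entry. Fix $K\in S$ of rank at least two, with every permitted entry
nonzero. For generic $y$, neither $y$ nor $Ky$ has a zero entry, and $Ky$
is not parallel to a column of $K$. The admissible $x$ are then dense in
the hyperplane $x^\tp Ky=0$, so $Wy$ is a multiple of $Ky$. By
continuity, $Wy$ and $Ky$ are linearly dependent for all $y$. In
particular, each column of $W$ is a multiple of the corresponding column
of $K$, so $W\in S$. Thus $K(G+\Delta)K\in S$ for a dense set of $K\in S$,
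and hence for all of them.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Finite-horizon results}

The Youla parameter of a QI plant makes the information constraint
linear. By Lemma~\ref{lem:ball}, it also keeps the specification convex
if that plant is close enough to the true one.

\begin{thm}\label{thm:suff}
Consider a finite-horizon specification whose set $\B$ is a ball. Suppose
the subspace $S$ is QI under $G_0=G+\Delta$, and $I-\Delta X$ is
invertible for all $X\in\B$. The latter holds if the specification has
margin $\rho\ge\norm\Delta$. Then $h_{G_0}$ maps $\F$ bijectively onto
the set of $Y\in S$ such that
\begin{equation}\label{eq:lmi}
\bmat{Y^\tp L+L^\tp Y+\Phi(0)&Y^\tp R^{1/2}\\ R^{1/2}Y&-I}\prec0.
\end{equation}
\end{thm}

\begin{proof}
By a Schur complement, \eqref{eq:lmi} says that $\Phi(Y)\prec0$. If
$K\in\F$, then $Y=h_{G_0}(K)$ is defined by~\eqref{eq:group}, lies in $S$
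by~\eqref{eq:qi}, and has $\Phi(Y)\prec0$ by Lemma~\ref{lem:ball}.

For small $Y\in S$, the controller $K=h_{-G_0}(Y)$ lies in $S$ and
satisfies $I-GK=(I+\Delta Y)(I+G_0Y)^{-1}$. Since $\det(I-GK)=1$, the
polynomials $\det(I+\Delta Y)$ and $\det(I+G_0Y)$ agree on $S$. Now let
$Y\in S$ have $\Phi(Y)\prec0$. Then $I+\Delta Y$ is invertible, and hence
so is $I+G_0Y$. Thus $K=h_{-G_0}(Y)\in S$ is defined, and
$h_G(K)=h_{-\Delta}(Y)\in\B$.
\end{proof}

Our main result is that no other smooth change of variables works at a
smaller margin.

\begin{thm}\label{thm:main}
In the finite-horizon setting, let $S$ be a sparsity subspace and
$\rho>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item $S$ is QI under some matrix $G_0$ with $\norm{G_0-G}\le\rho$.
\item There is a smooth convex parameterization at margin $\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
Given (i), take $\psi=h_{-G_0}$ on $\Omega=h_{G_0}(\K_\rho)$. By
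Theorem~\ref{thm:suff}, $\Omega$ is open in $S$ and $\psi$ is a convex
parameterization. It is smooth, with $\psi'(0)$ the identity.

Given (ii), let $\xi$ be a linear right inverse of $\psi'(0)$. For
$K\in S$,
\begin{equation}\label{eq:taylor}
h_G\bigl(\psi(t\,\xi K)\bigr)=tK+t^2\Theta(K)+o(t^2),\qquad
\Theta(K)=\tfrac12\psi''(0)(\xi K,\xi K)+KGK.
\end{equation}
Here $\Theta(K)-KGK\in S$, because $\psi$ takes values in $S$. The origin
is the midpoint of $\pm t\,\xi K$, so a specification with margin $\rho$
that is met by both controllers $\psi(\pm t\,\xi K)$ is met by the zero
controller. Lemma~\ref{lem:curv} gives~\eqref{eq:curv}, and
Lemma~\ref{lem:rigid} gives (i).
\end{proof}

The condition $KG_0K\in S$ is linear in $G_0$. So the threshold is the
distance from $G$ to a subspace, and it can be computed by semidefinite
programming. It is zero exactly when $S$ is QI under $G$.

For an important class of constraints, smoothness is unnecessary. The
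class includes block-diagonal and block-triangular controllers with
square blocks, as well as constraints that repeat a diagonal block.

\begin{thm}\label{thm:rough}
In the finite-horizon setting, suppose $m=p$, $I\in S$, and $K^2\in S$
for all $K\in S$. Then a convex parameterization at margin $\rho$, with
no regularity assumed, exists if and only if $S$ is QI under some $G_0$
with $\norm{G_0-G}\le\rho$.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. For necessity, take
$K_1=\eps I\in\K_\rho$ with $\eps>0$ small, and let $K$ be the image
under $\psi$ of the midpoint of $0$ and $\psi^{-1}(K_1)$. Put
$Q_1=h_G(K_1)$ and $Q=h_G(K)$. Then $Q\notin\{0,Q_1\}$, and $Q$ lies in
every test set that contains $0$ and $Q_1$.

Let $\nu(u,e)=|e|^2-\rho^2|u|^2$, with bilinear form
$\langle\cdot,\cdot\rangle$. It is positive definite on the graphs of
$0$, $Q_1$ and $Q$. If $\ell(u,e)=\alpha u+\beta e$, then
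$X\in\B(\alpha,\beta)$ means that $\ell^2<\nu$ at the nonzero points of
the graph of $X$. Since $Q_1$ is invertible, the graphs of $0$ and $Q_1$
are complementary, and $\ell$ can be chosen independently on them. Write
a point $v$ of the graph of $Q$ as $a+b$, with $a$ in the graph of $0$
and $b$ in the graph of $Q_1$. Taking the supremum of $\ell(v)$ over the
test sets that contain $0$ and $Q_1$ gives
$\sqrt{\nu(v)}\ge\sqrt{\nu(a)}+\sqrt{\nu(b)}$, that is,
\begin{equation}\label{eq:reverse}
\langle a,b\rangle\ge\sqrt{\nu(a)\nu(b)}.
\end{equation}
If $v\ne0$, then $a\ne0$ and $b\ne0$. Indeed, suppose $a=0$, and let
$v'=a'+b'$ be any point of the graph of $Q$. Apply~\eqref{eq:reverse} to
$v+tv'$, divide by $|t|$, and let $t\to0$ from both sides. This gives
$a'=0$, and so $Q=Q_1$. In the same way, $b=0$ forces $Q=0$. In
particular $Q$ is invertible, and for $v=(u,Q^{-1}u)$ we have
$b=(u,Q_1^{-1}u)$ and $a=v-b$.

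We now use an argument from the theory of overdamped
pencils~\cite{duffin}. By~\eqref{eq:reverse}, for $v\ne0$ the set
$I(v)=\{\tau\mid\nu(b-\tau a)\le0\}$ is a compact interval containing
$\tau(v)=\langle a,b\rangle/\nu(a)$. Suppose some $\tau_0$ lies strictly
between $I(v_1)$ and $I(v_2)$. The quadratic form
$v\mapsto\nu(b-\tau_0a)$ is positive at $v_1$ and $v_2$. After changing
the sign of $v_2$ if necessary, it is positive on the segment joining
them. But $\tau(v)=\tau_0$ somewhere on this segment, a contradiction. So
the intervals meet pairwise, and therefore they have a common point
$\tau$. For this $\tau$,
\[
\norm{(1+\tau)Q_1^{-1}-\tau Q^{-1}}\le\rho.
\]
Since $Q^{-1}=K^{-1}-G$ and $Q_1^{-1}=K_1^{-1}-G$, the matrix
$G_0=(1+\tau)K_1^{-1}-\tau K^{-1}$ is within $\rho$ of $G$.

By polarization, $S$ is closed under $A\circ B=AB+BA$. It therefore
contains every polynomial in $K$, and so it contains $G_0$. For any
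$A\in S$ we then have $2AG_0A=A\circ(A\circ G_0)-A^2\circ G_0\in S$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{LTI results}

Theorem~\ref{thm:main} has an exact analogue for stable LTI systems. The
new difficulty is that Lemma~\ref{lem:rigid} produces one perturbation at
each frequency, and these must fit together into a stable causal system.

\begin{thm}\label{thm:lti}
In the stable LTI setting, let $S$ be a sparsity subspace and $\rho>0$.
The following are equivalent.
\begin{enumerate}[(i)]
\item $S$ is QI under some $G_0\in\Hinf$ with
$\norm{G_0-G}_\infty\le\rho$.
\item There is a smooth convex parameterization at margin $\rho$.
\end{enumerate}
When (i) holds, one may take $\psi^{-1}=h_{G_0}$.
\end{thm}

\begin{proof}
Assume (i), and put $\Delta=G_0-G$. By~\eqref{eq:group}
and~\eqref{eq:qi}, $h_{G_0}$ maps $\K_\rho$ bijectively onto the set
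$\Omega$ of $Y\in S\cap\Hinf$ for which $I+\Delta Y$ is invertible in
$\Hinf$ and $\norm{h_{-\Delta}(Y)}_\infty<1/\rho$. This set is open, and
$h_{-G_0}$ is smooth near $0$ with derivative the identity.

Take two members of $\F$, with images $Y_0,Y_1$, and let
$Y_t=(1-t)Y_0+tY_1$ for $t\in[0,1]$. Both members meet the specification
at some level $\gamma'<\gamma$. Apply Lemma~\ref{lem:ball} at that level.
Almost everywhere on the circle, $Q_t=h_{-\Delta}(Y_t)$ is defined and
meets the bound $\gamma'$, and $(I+\Delta Y_t)^{-1}=I-\Delta Q_t$ has norm
at most $2$. This inverse lies in $\Hinf$ at $t=0$. Because of the uniform
bound, Neumann series extend this property in steps of fixed length to
all of $[0,1]$. So $Q_t\in\Hinf$, and $Y_t\in h_{G_0}(\F)$. This proves
(ii).

Now assume (ii). Let $\mathcal P$ be the space of polynomials in $S$ of
degree at most one. It is finite dimensional, so $\psi'(0)$ has a linear
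right inverse $\xi$ on $\mathcal P$. Then~\eqref{eq:taylor} holds in
$\Hinf$ for $K\in\mathcal P$. We proceed in three steps.

\emph{Localization.} Fix $K\in\mathcal P$ and a small $t$, and let
$Q^\pm=h_G(\psi(\pm t\,\xi K))$. We claim that for almost every $\lambda$
on the circle, no test set with $|\beta|\ge1$ contains both
$Q^\pm(\lambda)$. Membership is an open condition on $(\alpha,\beta)$,
and the values at a nonreal $\lambda$ of polynomials with rational
coefficients are dense in $\C$. So if the claim fails, there are real
polynomial rows $\alpha,\beta$ and an $\eta>0$ such that the conditions
\[
|\beta|>1,\qquad
\left\lVert\bmat{\rho Q^\pm\\ \alpha Q^\pm+\beta}\right\rVert\le1-\eta
\]
define a subset $E$ of the circle of positive measure. This set is
symmetric under conjugation. Let $f\in\Hinf$ be an outer function whose
modulus is $1$ on $E$ and a small constant elsewhere~\cite{duren}. The
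specification given by $\B(f\alpha,f\beta)$ has margin $\rho$. It is met
by both controllers $\psi(\pm t\,\xi K)$ and not by the zero controller.
This contradicts convexity and proves the claim.

Apply the claim with $t=1/k$ and with $K$ in a countable dense subset of
$\mathcal P$. By Lemma~\ref{lem:curv}, for almost every $\lambda$ and all
such $K$,
\begin{equation}\label{eq:curvlti}
|x^\tp\Theta(K)(\lambda)\,y|\le\rho\,|K(\lambda)^\tp x|\,|K(\lambda)y|
\quad\text{if }x^\tp K(\lambda)y=0\text{ and }K(\lambda)y\ne0.
\end{equation}
This extends to all $K\in\mathcal P$ by continuity, since
$K(\lambda)y\ne0$ allows $x$ to be perturbed along with $K$.

\emph{Averaging.} Fix a nonreal $\lambda$ at which~\eqref{eq:curvlti}
holds. For a complex matrix $C$ with the given pattern, the element of
$\mathcal P$ that takes the value $C$ at $\lambda$ is
\[
K_C(\zeta)=\frac{\zeta-\bar\lambda}{\lambda-\bar\lambda}\,C
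+\frac{\zeta-\lambda}{\bar\lambda-\lambda}\,\bar C.
\]
Extend $\Theta$ to a complex quadratic map on the complexification of
$\mathcal P$. Averaging over the phase of $C$ removes the terms that
involve $\bar C$. Since $\bar\lambda=1/\lambda$, we obtain
\begin{equation}\label{eq:avg}
\Theta_\lambda(C):=\frac1{2\pi}\int_0^{2\pi}
e^{-2i\theta}\,\Theta(K_{e^{i\theta}C})(\lambda)\,d\theta
=\frac{\Theta\bigl((1-\lambda\zeta)C\bigr)\big|_{\zeta=\lambda}}
{(1-\lambda^2)^2}.
\end{equation}
The map $\Theta_\lambda$ is a complex quadratic polynomial in $C$. It
inherits the bound~\eqref{eq:curvlti}, and
$\Theta_\lambda(C)-CG(\lambda)C$ has the given pattern. So
Lemma~\ref{lem:rigid} gives $\Delta(\lambda)$, of norm at most $\rho$,
such that the pattern is QI under $G(\lambda)+\Delta(\lambda)$.

\emph{Causality.} For fixed real $C$, the numerator on the right
of~\eqref{eq:avg} has the form
$F_0(\lambda)+\lambda F_1(\lambda)+\lambda^2F_2(\lambda)$ with
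$F_i\in\Hinf$. By the last assertion of Lemma~\ref{lem:rigid},
$(1-\lambda^2)^2\Delta(\lambda)$ is the boundary function of an element
of $\Hinf$. The function $(1-\lambda^2)^2$ is outer. By Smirnov's
theorem~\cite{duren}, the quotient of an $\Hinf$ function by an outer
function lies in $\Hinf$ if its boundary values are bounded. Hence
$\Delta\in\Hinf$ and $\norm\Delta_\infty\le\rho$, and $G_0=G+\Delta$
satisfies (i).
\end{proof}

For unstable plants the additive distance is no longer appropriate. It is
replaced by a condition that mentions no metric. Let $P$ be rational,
causal and stabilizable, with $G$ strictly causal. Let $\A$ be the set of
all causal rational controllers, structured or not, that stabilize $P$
and give a closed-loop map $T$ with $\norm T_\infty<\gamma$. In the Youla
parameterization, $T=T_1+T_2QT_3$ with $Q\in\RH$. We call $P$
\eemph{regular} if $T_2$ has full column rank and $T_3$ has full row rank
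on the unit circle. These are the standard assumptions of $\Hinf$
synthesis~\cite{zdg}. The \eemph{entropy}~\cite{mg} of $K\in\A$ is the
mean of $-\gamma^2\log\det(I-\gamma^{-2}T^*T)$ over the circle.

\begin{thm}\label{thm:unstable}
Let $P$ be regular, and let $G_0$ be a strictly causal rational plant that
is stabilized by at least one member of $\A$. The following are
equivalent.
\begin{enumerate}[(i)]
\item Every member of $\A$ stabilizes $G_0$.
\item $h_{G_0}(\A)$ is convex.
\end{enumerate}
When they hold, the entropy is a convex function of $h_{G_0}(K)$. If in
addition $S$ is a closed subspace that is QI under $G_0$, then
$h_{G_0}(\A\cap S)=h_{G_0}(\A)\cap S$, and this set is convex.
\end{thm}

\begin{proof}
Call a matrix unimodular if it and its inverse lie in $\RH$. Given right
coprime factorizations, $UV^{-1}$ stabilizes $NM^{-1}$ if and only if
$\Xi=\left[\begin{smallmatrix}M&U\\N&V\end{smallmatrix}\right]$ is
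unimodular. The stabilizing controllers are then $(U+MQ)(V+NQ)^{-1}$ with
$Q\in\RH$~\cite{zdg}. Take $G=NM^{-1}$, and let $UV^{-1}\in\A$ stabilize
$G_0$. Then $\A$ corresponds to an open convex set $\Q\subseteq\RH$ that
contains $0$.

Let $G_0=N_0M_0^{-1}$ be a right coprime factorization. Since $UV^{-1}$
stabilizes $G_0$, the top block of
$\Xi^{-1}\left[\begin{smallmatrix}M_0\\N_0\end{smallmatrix}\right]$ is
unimodular. We may therefore choose the factorization so that
\[
\Xi_0:=\bmat{M_0&U\\N_0&V}=\Xi\bmat{I&0\\ \Delta&I},\qquad\Delta\in\RH.
\]
Strict causality gives $\Delta(0)=0$. The controller $K$ with parameter
$Q$ stabilizes $G_0$ if and only if
$\Xi\left[\begin{smallmatrix}I&Q\\ \Delta&I\end{smallmatrix}\right]$ is
unimodular, that is, if and only if $I-\Delta Q$ is. Whether or not this
holds, with $Y=h_\Delta(Q)$ we have
\[
K=(U+M_0Y)(V+N_0Y)^{-1},\qquad h_{G_0}(K)=(U+M_0Y)\tilde M_0,
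\]
where $\tilde M_0=(V-G_0U)^{-1}$. The second map is affine and injective
in $Y$, so (ii) says that $h_\Delta(\Q)$ is convex. At each point
$\lambda$ of the circle, let $\B_\lambda$, $R_\lambda$ and $\Phi_\lambda$
be as in Lemma~\ref{lem:ball}. We show that both (i) and (ii) are
equivalent to the frequency-domain test
\begin{equation}\label{eq:test}
R_\lambda\succeq0\quad\text{for all }|\lambda|=1.
\end{equation}

Assume~\eqref{eq:test}. For $Q\in\Q$ and $t\in[0,1]$, the function
$\det(I-t\Delta Q)$ has no zero on the circle. By the argument principle,
$I-\Delta Q$ is unimodular. So $h_\Delta(\Q)$ lies in the convex set
\[
\mathcal Y=\{Y\in\RH\mid\Phi_\lambda(Y(\lambda))\prec0
\text{ for all }|\lambda|=1\},
\]
which contains $0$. The same argument for $\det(I+t\Delta Y)$ shows that
$h_{-\Delta}(\mathcal Y)\subseteq\Q$. This gives (ii).

Assume (ii), and let $Q\in\Q$. We scale as in~\cite{ll}. For small $t>0$
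we have $Q'=Q/(1-t)\in\Q$. By convexity, $\Q$ contains
\[
h_{-\Delta}\bigl(t\,h_\Delta(Q')\bigr)=\frac t{1-t}\,h_\Delta(Q).
\]
So $h_\Delta(Q)$ is stable, and so is
$(I-\Delta Q)^{-1}=I+\Delta h_\Delta(Q)$. This gives (i).

Suppose~\eqref{eq:test} fails. By continuity it fails at a nonreal
$\lambda_0$. Lemma~\ref{lem:ball} gives $X\in\B_{\lambda_0}$ with
$I-\Delta(\lambda_0)X$ singular. Choose a real polynomial matrix $Q_1$
with $Q_1(\lambda_0)=X$. The sets $\B_\lambda$ are open and convex and
contain $0$. By compactness, there are $\eta>0$ and a neighborhood $E$ of
$\{\lambda_0,\bar\lambda_0\}$ in the circle such that
$tQ_1(\lambda)\in\B_\lambda$ in two cases: when $|t|<\eta$, and when
$\lambda\in E$ and $t\in\C$ is within $\eta$ of $[0,1]$.

Take a real polynomial $\chi$ with $\chi(0)=0$ and $\chi(1)=1$ that maps
the closed disc to within $\eta$ of $[0,1]$. A normalized Taylor
polynomial of $\log(1-r\lambda)$, with $r$ close to $1$, will do. Let
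\[
q(\lambda)=\frac12\left(1+\frac{\lambda(c-\lambda)}{1-c\lambda}\right),
\qquad c=\re\lambda_0.
\]
Then $q=1$ at $\lambda_0$ and $\bar\lambda_0$, and $|q|<1$ elsewhere on
the circle. For large $n$, the function $Q=\chi(q^n)Q_1$ lies in $\Q$.
Since $I-\Delta Q$ is singular at $\lambda_0$, (i) fails. This completes
the equivalence.

For $Q\in\Q$, the function $\log|\det(I-\Delta Q)|$ is now harmonic on
the closed disc and vanishes at $0$, so its mean over the circle is zero.
By~\eqref{eq:det}, the entropy is a constant plus the mean of
$-\gamma^2\log\det(-\Phi_\lambda(Y(\lambda)))$. This is convex in $Y$,
because $-\Phi_\lambda$ is matrix concave. The last assertion follows
from~\eqref{eq:qi}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Hardness beyond the threshold}

The necessity theorems exclude a change of variables common to all
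specifications. They leave room for a method adapted to each
specification separately. In the worst case, such a method cannot
efficiently pass the threshold either, unless $\mathrm P=\mathrm{NP}$.
Note that every subspace is QI under $G_0=0$.

\begin{thm}\label{thm:hard}
Fix $\eps>0$. It is NP-hard to decide whether $\F$ is nonempty, even when
$S$ is the space of diagonal controllers, the specification has margin
$\rho$, and $\norm G\le(1+\eps)\rho$. This holds over a horizon of two
steps. It also holds for LTI controllers of unrestricted order, with data
that are polynomials of degree at most one in $\lambda$. In both cases
the dimensions grow with the instance, and all coefficients come from a
finite set of rationals that depends only on $\eps$.
\end{thm}

\begin{proof}
Fix a rational $g$ with $1<g<\min(1+\eps,\,11/10)$. Constants in
$O(\cdot)$ depend only on $g$.

\emph{A binary switch.} For $x\in\R^2$, let
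\[
A(x)=\bmat{x_1&0\\ g(x_1x_2-1)&x_2},\qquad
v_\pm=\frac1{\sqrt2}\bmat{1\\ \mp1}.
\]
We claim that if $s>0$ is small and $\norm{A(x)}^2\le1+s$, then for some
sign $\theta$,
\begin{equation}\label{eq:switch}
A(x)=\theta I+O(s),\qquad |A(x)^\tp v_\theta|^2\ge1-s/20.
\end{equation}
Since $\det(I-AA^\tp)=-(x_1-x_2)^2-(g^2-1)(1-x_1x_2)^2$, the only points
with $\norm{A(x)}\le1$ are $\pm(1,1)$. By compactness, $x$ approaches one
of them as $s\to0$. We have $A(-x)=-DA(x)D$ and $Dv_-=v_+$, where
$D=\diag(1,-1)$. So it suffices to treat $x=(1-a,1-b)$ with $r=|a|+|b|$
small. Then
\[
AA^\tp=I-H+O(r^2),\qquad H=\bmat{2a&g(a+b)\\ g(a+b)&2b},
\]
and hence $H\succeq-(s+O(r^2))I$. The least eigenvalue of $H$ is
$a+b-\sqrt{(a-b)^2+g^2(a+b)^2}$. Since $g>1$, it is at most $-\kappa r$
for a constant $\kappa>0$. Thus $r=O(s)$. Next,
$v_-^\tp Hv_-=(1+g)(a+b)\ge-s-O(s^2)$, so
\[
v_+^\tp Hv_+=(1-g)(a+b)\le\frac{g-1}{g+1}\,s+O(s^2).
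\]
As $(g-1)/(g+1)<1/21$, this proves~\eqref{eq:switch}.

\emph{A selection problem.} Satisfiability is NP-complete for formulas
with exactly three variables per clause and at most four occurrences of
each variable~\cite{tovey}. We adapt the reduction to graph balancing
in~\cite{eks}. Take a unit row vector $e_\ell$ for each literal and $e_C$
for each clause, all in distinct coordinate directions. Form the pair
$(e_\ell,e_{\neg\ell})$ for each variable, and the pair
$(\frac12e_\ell,\frac23e_C)$ for each occurrence of a literal $\ell$ in a
clause $C$. Call these pairs $(a_i^+,a_i^-)$, $i=1,\dots,n$. For a sign
vector $\theta$, let $V_\theta$ have rows $a_i^{\theta_i}$. Then
$V_\theta^\tp V_\theta$ is diagonal, with entries at most $2$.

Given a satisfying assignment, let each variable select its false
literal. In each clause, let one true occurrence select its literal and
the other two select the clause. This gives $\norm{V_\theta}^2\le1$.
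Conversely, suppose $\norm{V_\theta}^2<5/4$. Each clause has an occurrence
that selects its literal, since otherwise the entry for that clause is
$4/3$. That literal is not selected by its variable, since otherwise its
entry is at least $5/4$. So the formula is satisfied by making the
literals selected by the variables false.

\emph{The plant.} Let $V_+$ and $V_-$ correspond to the two constant sign
vectors. For a small rational $\eta>0$, define the following matrices,
with block rows of height $n$:
\[
J=\bmat{0&0\\I&0},\quad D_1=\bmat{I&0\\0&\eta I},\quad
D_2=\bmat{\eta I&0\\0&I},\quad
W_+=\bmat{V_+\\-V_+},\quad W_-=\bmat{V_-\\V_-}.
\]
Take $G=gJ$ and $\gamma=1+\eta^2$. In terms of $Q=h_G(K)$, let the
closed-loop map be
\[
T=\bmat{A&\eta B},\qquad A=D_1^{-1}QD_2^{-1}-gJ,\qquad
B=\tfrac12(I+A)W_++\tfrac12(I-A)W_-.
\]
This has the form $P_{11}+P_{12}QP_{21}$ with $P_{12}=D_1^{-1}$. For any
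real or complex $Q$ with $\norm T<\gamma$, we have
$\norm Q=\norm{D_1AD_2+g\eta^2J}<\gamma+g\eta^2$. So the specification
has margin $\rho=1/(\gamma+g\eta^2)$, and $\norm G=g\le(1+\eps)\rho$ when
$\eta$ is small.

If $K=\eta X$ with $X$ diagonal, then $A=X+gXJX-gJ$. Up to a permutation,
this is the direct sum of the matrices $A(x^i)$, where
$x^i=(X_{ii},X_{n+i,n+i})$. Let $U_\theta$ be the isometry whose $i$th
column is $v_{\theta_i}$, placed in positions $i$ and $n+i$.

If the formula is satisfiable, choose $\theta$ with
$\norm{V_\theta}\le1$ and set $x^i=\theta_i(1,1)$. Then $AA^\tp=I$ and
$B=\sqrt2\,U_\theta V_\theta$, so $\norm T^2\le1+2\eta^2<\gamma^2$.

Conversely, suppose $\norm T<\gamma$, and apply~\eqref{eq:switch} to each
block with $s=2\eta^2+\eta^4$. For the resulting signs,
$U_\theta^\tp AA^\tp U_\theta\succeq(1-s/20)I$. Also
$B=\sqrt2\,U_\theta V_\theta+O(s)$ in norm, uniformly in $n$, because
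$\norm{W_\pm}\le2$. Therefore
\[
1+s\ge\norm{U_\theta^\tp T}^2\ge
1-\frac s{20}+\eta^2\bigl(2\norm{V_\theta}^2-O(s)\bigr).
\]
Hence $\norm{V_\theta}^2\le21/20+O(\eta^2)$. For a small $\eta$ that
depends only on $\eps$, this is less than $5/4$, and the formula is
satisfiable.

\emph{The LTI case.} Let $\Lambda=\diag(I,\lambda I)$, and replace
$(G,P_{11},P_{21})$ by $(\lambda G,\Lambda P_{11},\Lambda P_{21})$. The
closed-loop map becomes $\Lambda\,T(\Lambda^{-1}Q\Lambda)$, where
$T(\cdot)$ is the affine map above. Since $\Lambda$ is unitary on the
circle, the margin is unchanged. For diagonal $K$ we have
$Q=K+\lambda gKJK$, so $K$ is stabilizing exactly when it is stable, and
$\Lambda^{-1}Q\Lambda=K+gKJK$. A solution of the matrix problem is thus a
constant solution of the LTI problem. Conversely, if $K$ solves the LTI
problem, the maximum principle applied to $T(K+gKJK)$ shows that $K(0)$
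solves the matrix problem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:examples}

\subsubsection*{Two subsystems}

Let $G$ be stable and strictly causal, with $2\times2$ blocks $G_{ij}$,
and let $S$ consist of the block-diagonal controllers. The QI plants are
the block-diagonal ones, and a nearest one is $\diag(G_{11},G_{22})$. By
Theorem~\ref{thm:lti}, a smooth convex parameterization at margin $\rho$
exists if and only if
\[
\rho\ge\max\bigl(\norm{G_{12}}_\infty,\norm{G_{21}}_\infty\bigr).
\]
If the second controller also receives the first measurement, the
condition becomes $\rho\ge\norm{G_{12}}_\infty$.

\subsubsection*{Coupled networks}

Consider
\[
x_{t+1}=(A_0+A_1)x_t+Bu_t+w_t^1,\qquad y_t=Cx_t+w_t^2,\qquad
z_t=(x_t,u_t),
\]
where $A_0$, $B$ and $C$ are block diagonal and the coupling $A_1$ is
arbitrary. Each controller sees only its own measurement, so $S$ is QI
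under $G_0=\lambda C(I-\lambda A_0)^{-1}B$. The plant is regular whenever
the realization is stabilizable and detectable.

Suppose $\gamma\norm{A_1}\le1$. Under any controller in $\A$, the gain
from $w^1$ to $x$ is less than $\gamma$. By the small-gain theorem, the
loop remains stable when $A_1$ is removed. So
Theorem~\ref{thm:unstable} applies whenever $\A$ is nonempty. The
decentralized output-feedback controllers of all orders that achieve
level $\gamma$ form a convex set in the variable $h_{G_0}(K)$, and
minimizing the entropy over them is a convex problem.

Let $\gamma_0$ be the largest of the optimal $\Hinf$ levels of the
uncoupled subsystems. If $\norm{A_1}<1/(2\gamma_0)$, the small-gain
estimate shows that the optimal decentralized level is at most
$\gamma_0/(1-\gamma_0\norm{A_1})<1/\norm{A_1}$. The global optimum then
lies in the convex range, and it is determined by bisection over convex
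feasibility problems. This condition does not involve the number of
subsystems or the coupling graph, and the subsystems may be unstable.

\subsubsection*{Loop shaping}

For a stabilizing controller, the normalized coprime factor margin is
\[
b(G,K)=\left\lVert\bmat{I\\K}(I-GK)^{-1}\bmat{I&G}\right\rVert_\infty^{-1}.
\]
The associated generalized plant is regular. Vinnicombe~\cite{vinnicombe}
showed that $K$ stabilizes $G_0$ whenever $b(G,K)$ exceeds the $\nu$-gap
$\delta_\nu(G,G_0)$. Let $G$ and $G_0$ be rational and strictly causal,
and let $S$ be closed and QI under $G_0$. By Theorem~\ref{thm:unstable},
the set of $K\in S$ with $b(G,K)>\beta$ is convex in $h_{G_0}(K)$ for
every $\beta\ge\delta_\nu(G,G_0)$. Thus the best decentralized margin is
characterized exactly by convex problems whenever it exceeds the gap from
$G$ to such a plant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
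\section{Conclusion}\label{sec:conclusion}

Quadratic invariance was known to characterize convexity of the set of
Youla parameters. For induced-norm specifications and sparsity
constraints, we have shown that it is the zero-margin end of a
quantitative statement. Over a finite horizon, and for stable LTI plants,
the margin needed for a smooth convex parameterization equals the
distance from the plant to the QI plants. Within this distance, the Youla
parameter of a simplified plant gives an exact convex form of the true
problem. Any fixed factor beyond it, feasibility is NP-hard in the worst
case.

The necessity theorems concern a parameterization shared by all
specifications with a given margin, so an individual specification may
still be tractable beyond the threshold. We have not proved necessity
among general parameterizations for arbitrary subspaces, for LTI delay
constraints or for unstable plants. As in the QI case, the convex LTI
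problems are infinite dimensional, and we make no claim about the cost of
solving them. Finally, an $\mathcal H_2$ bound alone imposes no margin,
so unconstrained $\mathcal H_2$ synthesis is outside the scope of these
results.

\end{document}
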